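\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde O}
\newcommand{\calC}{\mathcal C}
\newcommand{\bA}{\bar A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EW}{\texttt{ExitWalk}}

\title{Near-Optimal Query of Biharmonic Distance without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{biharmonic distance} (BD) compares two nodes through the squared pseudoinverse of the graph Laplacian. Liu, Zehmakan and Zhang estimate it within additive error $\eps$ in time $\eps^{-2}\mathrm{polylog}(n/\eps)$, provided that the graph has a spectral gap. Their bound and its later improvement grow polynomially with the inverse gap. We replace the gap by the spectral dimension $\alpha$, which only asks that $i$-step return probabilities converge at rate $i^{-\alpha/2}$, and we determine the complexity for every $\alpha$ up to logarithmic factors. For $\alpha>4$, the optimal time is $\eps^{-\max\{\alpha/(2\alpha-8),\,2\alpha/(3\alpha-10)\}}$, whatever the size, the degrees and the gap of the graph. For $\alpha\le4$ and $m$ edges, it is $\min\{m,m^{10/\alpha-2}\eps^{-2}\}$. On expanders, the same algorithm takes time $\tO(\eps^{-2/3})$. For $\alpha>4$ we also answer nodal BD queries in time independent of the graph size.
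\end{abstract}

\section{Introduction}

Distances derived from the Laplacian take all the paths between two nodes into account. The best known is the effective resistance, which is the voltage drop caused by a unit current between the nodes. The \emph{biharmonic distance} (BD) is the Euclidean length of the whole centered voltage vector. It comes from geometry processing~\cite{LRF}, and it is used to rank edges~\cite{Yi18} and to measure the robustness of second-order consensus~\cite{Yi22}.

Liu, Zehmakan and Zhang~\cite{LZZ} showed that BD can be estimated locally, by reading a small part of the graph. Their algorithm \texttt{SWF} takes time $O(\ell^5/\eps^2)$ for additive error $\eps$, where $\ell$ is the inverse spectral gap times a logarithm. Zheng and Zhang~\cite{ZZ} lowered $\ell^5$ to $\ell^3$. These bounds are polylogarithmic in the number $n$ of nodes only if the graph is nearly an expander. On a graph that resembles a six-dimensional grid they are about $n^{5/3}/\eps^2$ and $n/\eps^2$, which is no better than solving the whole linear system.

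We show that the gap is not needed. In the example above, time $\tO(\eps^{-3/2})$ suffices for every $n$. Our hypothesis is a lower bound $\alpha$ on the spectral dimension (Definition~\ref{def:dim}). Expanders satisfy it for every $\alpha$, but it also allows the gap to be as small as $n^{-2/\alpha}$. We prove the following.

\begin{itemize}
\item Our algorithm \EW{} answers a pairwise query within the times in Table~\ref{tab} (Theorem~\ref{thm:main}). It needs no preprocessing and no bound on the degrees.
\item Every row of the table is optimal up to logarithmic factors (Theorem~\ref{thm:lower}). For small constant $\eps$, time independent of the graph size is therefore possible exactly when $\alpha>4$, and sublinear time exactly when $\alpha>10/3$.
\item On every graph with gap at least $1/\kappa$, \EW{} takes time $\tO(\kappa^2\eps^{-2/3})$ (Theorem~\ref{thm:gap}). The bound of~\cite{LZZ} is $\tO(\kappa^5\eps^{-2})$.
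\item For $\alpha>4$, the cost of a nodal query is also independent of $n$ (Theorem~\ref{thm:nodal}). The bound of~\cite{LZZ} grows as $\sqrt n$ even on expanders.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Spectral dimension & Time and query complexity\\
\midrule
$\alpha\ge6$ & $\eps^{-2\alpha/(3\alpha-10)}$\\
$4<\alpha\le6$ & $\eps^{-\alpha/(2\alpha-8)}$\\
$10/3<\alpha\le4$ & $\min\{m,\ m^{10/\alpha-2}\eps^{-2}\}$\\
$\alpha\le10/3$ & $m$\\
\bottomrule
\end{tabular}
\caption{Pairwise BD with additive error $\eps$, up to logarithmic factors. Here $m$ is the number of edges.}\label{tab}
\end{table}

\section{Preliminary}

\subsection{Notations}

Let $\mathcal G=(V,E)$ be a simple connected graph with $n$ nodes and $m$ edges. It has adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_v)$ and Laplacian $L=D-A$. The \emph{gap} $\gamma$ is the second smallest eigenvalue of $D^{-1}L$. We write $e_v$ for a standard basis vector, $\one$ for the all-ones vector, and $\Pi=I-\one\one^\top/n$. Inequalities and absolute values of vectors and matrices are entrywise. A norm without a subscript is Euclidean, and $a\lesssim b$ means $a=O(b)$.

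Walks are lazy, with transition matrix $W=I-D^{-1}L/2$. The matrices $W^iD^{-1}$ are symmetric and nonnegative. Put $G_k=\frac12\sum_{i<k}W^iD^{-1}$. Then
\begin{equation}\label{eq:G}
G_kL=I-W^k,\qquad LG_k=I-DW^kD^{-1},\qquad G_k\one\le G_kD\one=\tfrac k2\one .
\end{equation}
For a walk $X_0,X_1,\dots$ with $X_0\sim\mu$, we have $G_k\mu=\E\sum_{i<k}e_{X_i}/(2d_{X_i})$. Thus $(G_k\mu)_u$ is the expected number of times that the first $k$ steps leave $u$ along any one given edge.

The \emph{mixing profile} is
\[
\psi(i)=\max_{u,v}\Big|(W^iD^{-1})_{uv}-\frac1{2m}\Big| .
\]
The matrix $\Psi_i=W^iD^{-1}-\one\one^\top/(2m)$ equals $\sum_{j\ge2}\lambda_j^i\phi_j\phi_j^\top$, where the $\phi_j$ are $D$-orthonormal eigenvectors of $W$ and $0\le\lambda_j\le1-\gamma/2$. Hence the maximum is attained on the diagonal, and $\Psi_{i+k}=\Psi_iD\Psi_k$. It follows that
\begin{equation}\label{eq:psi}
\psi(0)\le1,\qquad \psi(i+k)\le e^{-\gamma k/2}\psi(i),\qquad \psi(i+k)\le2m\,\psi(i)\psi(k).
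\end{equation}

\subsection{Problem Definition}

As in~\cite{LZZ}, we work with the squared distance.

\begin{definition}[Pairwise and nodal BD]
For nodes $s,t$, let $b=e_s-e_t$ and $\beta(s,t)=\|L^\dagger b\|^2$. Let $\beta(s)=\sum_t\beta(s,t)$.
\end{definition}

\begin{definition}[Spectral dimension]\label{def:dim}
For $\alpha>0$ and $K\ge1$, the class $\calC(\alpha,K)$ consists of the graphs with $\psi(i)\le K(i+1)^{-\alpha/2}$ for all $i\ge0$.
\end{definition}

For example, suppose that every node set of volume $x\le m$ has $\Omega(x^{1-1/\alpha})$ boundary edges. Then the graph is in $\calC(\alpha,O(1))$ by the heat kernel bound of~\cite{MP}. This includes the $\alpha$-dimensional tori, whose gap is $\Theta(n^{-2/\alpha})$. By~\eqref{eq:psi}, a graph with constant gap is in $\calC(\alpha,O(1))$ for each fixed $\alpha$.

\begin{problem}[Pairwise query]
Given $s\ne t$ and $\eps\in(0,1/2]$, estimate $\beta(s,t)$ within $\eps$.
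\end{problem}

\begin{problem}[Nodal query]
Given $s$ and $\eps\in(0,1/2]$, estimate $\beta(s)$ within $n\eps$.
\end{problem}

The nodes are numbered $1,\dots,n$. An algorithm knows $n$, $m$ and the parameters of the class. It may query a degree, the $i$th neighbor of a node, or the adjacency of two nodes; ours use only the first two kinds of query. Queries and arithmetic operations have unit cost. The required success probability is $2/3$, and the median of $O(\log(1/\delta))$ runs raises it to $1-\delta$. Implied constants may depend on $\alpha$ and $K$.

\subsection{Existing Algorithms}

A symmetric diagonally dominant (SDD) system $Mx=c$ with $N$ nonzero entries can be solved to accuracy $\|\tilde x-x\|_M\le\zeta\|x\|_M$ in expected time $N\,\mathrm{polylog}(N)\log(1/\zeta)$~\cite{ST}. Here $\|x\|_M^2=x^\top Mx$. Taking $M=L$ answers a pairwise query in time $m\,\mathrm{polylog}(m/\eps)$. We call this the \emph{global solve}.

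\texttt{SWF}~\cite{LZZ} counts collisions of walks that are long enough to mix. Its full bound is $O(\ell^5/(\eps^2d_{\min}^4))$, where $d_{\min}$ is the minimum degree. \texttt{ProbeWalk}~\cite{ZZ} attains relative error $\eps$ in time $O(\ell^3/\eps^2)$, up to degree factors. For bounded degrees and $\alpha>4$ we have $\beta(s,t)=\Theta(1)$, so the two notions of error agree. All our bounds and comparisons concern the worst case over degrees; the bound of \texttt{SWF} can be smaller when $d_{\min}$ is large.

\section{Solving on a Sampled Subgraph}

We first collect the edges that short walks are likely to use, and handle them by linear algebra. Only the rest of the distance will be sampled.

Fix a non-increasing function $\rho$ with $\rho(i)\ge\psi(i)+1/(2m)$. Every entry of $W^iD^{-1}$ is then at most $\rho(i)$. Fix an integer budget $Q$ and positive integer lengths $\ell_j=2^j\ell_0$ for $0\le j\le J$, and put $\ell=\ell_J$. In this section and the next we assume
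\begin{equation}\label{eq:adm}
\rho(\ell_0)\le\frac1{4Q},\qquad 6\ell\le Q .
\end{equation}

\subsection{A Subgraph Formula for Biharmonic Distance}

Let $H$ be a set of at most $Q$ edges, with adjacency matrix $A_H$. Put
\[
M=D-A_H,\qquad \bA=A-A_H,\qquad\text{so that}\quad L=M-\bA,\quad M\one=\bA\one .
\]
Let $\partial$ be the set of nodes incident to an edge outside $H$. A walk \emph{exits} when it first traverses such an edge. Let $\sigma$ be the number of steps up to and including that one, and call $X_\sigma\in\partial$ the \emph{exit node}.

\begin{lemma}\label{lem:exit}
From any start, $\E\sigma\le8\ell_0$. The matrix $M$ is invertible and $M^{-1}\ge0$. For a starting distribution $\mu$, the exit node has law $\bA M^{-1}\mu$, and $\|DM^{-1}\mu\|_1\le4\ell_0$.
\end{lemma}

\begin{proof}
Step $\ell_0+1$ moves with probability $1/2$. It uses a given edge in a given direction with probability at most $\rho(\ell_0)/2$. So it uses an edge outside $H$ with probability at least $1/2-Q\rho(\ell_0)\ge1/4$. By the Markov property, $\E\sigma\le4(\ell_0+1)\le8\ell_0$.

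The walk killed on exit has transition matrix $W_H=I-D^{-1}M/2$. Therefore $M^{-1}=\frac12\sum_iW_H^iD^{-1}$, and
\[
(M^{-1}\mu)_v=\frac1{2d_v}\sum_i\Pr[X_i=v,\ \sigma>i].
\]
This is the probability of exiting from $v$ along any given edge outside $H$, which proves the claim about the exit node. Also $\|DM^{-1}\mu\|_1=\E\sigma/2$.
\end{proof}

For $x\in\{s,t\}$ let $p_x=M^{-1}e_x$ and $\nu_x=\bA p_x$. Define
\[
p=p_s-p_t,\qquad q=M^{-1}\Pi p,\qquad r=\nu_s-\nu_t,\qquad y^k=G_kr .
\]
Since $r$ is a difference of two distributions, $\|W^iD^{-1}r\|_\infty\le2\psi(i)$. So $y^k$ has a limit $y^\infty$. For $k\le\infty$, put
\[
\beta^k=\|\Pi p\|^2+2\ip q{r+\bA y^k}+\|\Pi y^k\|^2 .
\]

\begin{lemma}\label{lem:formula}
$\beta(s,t)=\beta^\infty$.
\end{lemma}

\begin{proof}
We have $Lp=b-r$, and $Ly^\infty=r$ by~\eqref{eq:G}. Hence $L^\dagger b=\Pi(p+y^\infty)$. Expand the squared norm, and note that $\ip{\Pi p}{y^\infty}=\ip q{My^\infty}=\ip q{r+\bA y^\infty}$.
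\end{proof}

\subsection{A Truncation Bound without a Gap}

\begin{lemma}\label{lem:trunc}
$|\beta(s,t)-\beta^\ell|\le40\sum_{i\ge\ell}(i+1)\psi(i)$. Moreover, $\beta(s,t)\le8\sum_{i\ge0}(i+1)\psi(i)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exit}, $\|\bA q\|_1\le\|\Pi p\|_1\le16\ell_0$. So truncation changes the middle term by at most $32\ell_0\sum_{i\ge\ell}\psi(i)$.

For the last term, let $f_i=\frac12\Pi W^iD^{-1}r$. Then $\|f_i\|_1\le2$ and $\|f_i\|_\infty\le2\psi(i)$, so $|\ip{f_i}{f_k}|\le4\psi(\max\{i,k\})$. The pairs with $\max\{i,k\}\ge\ell$ contribute at most $8\sum_{i\ge\ell}(i+1)\psi(i)$. This proves the first claim. For the second, replace $r$ by $b$ and sum over all pairs.
\end{proof}

\subsection{Choosing the Subgraph}

Let $\mu_0=\one/n$. From each of the distributions $e_s,e_t,\mu_0$, run $\lfloor Q/(6\ell_0)\rfloor$ independent walks of $2\ell_0$ steps. Let $H$ be the set of edges they traverse, so that $|H|\le Q$. Put
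\[
R=1+\sum_{i<2\ell_0}\rho(i),\qquad \theta_0=\frac{120R\,\ell_0\ln Q}{Q}.
\]
Call $H$ \emph{good} if $G_{2\ell_0}\mu\le\theta_0$ on $\partial$ for each $\mu\in\{e_s,e_t,\mu_0\}$.

\begin{lemma}\label{lem:good}
$H$ is good with probability at least $0.99$.
\end{lemma}

\begin{proof}
Fix $\mu$. Call a directed edge $(u,v)$ heavy if $(G_{2\ell_0}\mu)_u>\theta_0$. A walk makes $\ell_0$ moves in expectation, so there are at most $\ell_0/\theta_0\le Q$ heavy edges.

Given that a walk traverses $(u,v)$, it does so at most $R$ times in expectation, by the Markov property. Thus each walk traverses a given heavy edge with probability at least $\theta_0/R$. There are at least $Q/(12\ell_0)$ walks, so they all miss it with probability at most $Q^{-10}$. With probability at least $1-3Q^{-9}$, all heavy edges of all three distributions are in $H$. In that case $H$ is good.
\end{proof}

The next lemma extends the bound from $\partial$ to the whole graph. It also shows that the same $H$ controls $q$, although $q$ depends on $H$.

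\begin{lemma}\label{lem:flat}
If $H$ is good, then $\|G_{\ell_0}\nu_x\|_\infty\le2\theta_0$ for $x\in\{s,t\}$. Furthermore, there is a vector $q^*\ge|q|$ with
\[
\|\bA q^*\|_1\le16\ell_0,\qquad \max_\partial q^*\le26\ell_0\theta_0,\qquad \|G_{\ell_0}\bA q^*\|_\infty\le26\ell_0\theta_0 .
\]
\end{lemma}

\begin{proof}
For any $\mu\ge0$, put $z=M^{-1}\mu$, $g=G_{\ell_0}\mu$ and $\Gamma(\mu)=\max_\partial g+\theta_0\|\mu\|_1$. By~\eqref{eq:G},
\[
0\le G_{\ell_0}\bA z=G_{\ell_0}(M-L)z=g-z+W^{\ell_0}z .
\]
By Lemma~\ref{lem:exit} and~\eqref{eq:adm}, every entry of $W^{\ell_0}z$ is at most $\rho(\ell_0)\|Dz\|_1\le\theta_0\|\mu\|_1$. Also $Lg\le\mu$ by~\eqref{eq:G}, so
\[
Mg\le\mu+\bA g\le\mu+(\max_\partial g)M\one .
\]
Multiplying by $M^{-1}\ge0$ gives $g-z\le(\max_\partial g)\one$. Together these facts yield
\begin{equation}\label{eq:compare}
z\le g+\theta_0\|\mu\|_1\one,\qquad \max_\partial z\le\Gamma(\mu),\qquad \|G_{\ell_0}\bA z\|_\infty\le\Gamma(\mu).
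\end{equation}
The first claim follows from $\Gamma(e_x)\le2\theta_0$.

Now take $\mu^*=p_s+p_t+8\ell_0\mu_0$ and $q^*=M^{-1}\mu^*$. Then $\mu^*\ge|\Pi p|$, so $q^*\ge|q|$. Also $\|\bA q^*\|_1=\|\mu^*\|_1\le16\ell_0$. Expanding the sums shows that $G_{\ell_0}G_{\ell_0}\le G_{\ell_0}DG_{\ell_0}\le\frac{\ell_0}2G_{2\ell_0}$. With the first inequality in~\eqref{eq:compare}, this gives
\[
G_{\ell_0}p_x\le\tfrac{\ell_0}2G_{2\ell_0}e_x+\tfrac{\ell_0}2\theta_0\one,
\]
which is at most $\ell_0\theta_0$ on $\partial$. Hence $\Gamma(\mu^*)\le(2+8+16)\ell_0\theta_0$, and~\eqref{eq:compare} finishes the proof.
\end{proof}

\section{Approximating the Remainder by Random Walks}

Late steps of a walk are expensive to reach, but they contribute little to any one node. We therefore divide time into dyadic levels and give each level the same budget.

\subsection{Estimators and Their Variance}

Let $I_0=[0,\ell_0)$ and $I_j=[\ell_{j-1},\ell_j)$ for $j\ge1$. To draw a \emph{level-$j$ sample} from $x\in\{s,t\}$, walk from $x$ until the exit. Rename the exit node $X_0$, walk $\ell_j$ more steps, and record
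\begin{equation}\label{eq:YZ}
Y=\sum_{i\in I_j}\frac{e_{X_i}}{2d_{X_i}},\qquad
Z=\mathbb I_{j=0}\,q_{X_0}+\sum_{i\in I_j}\bA_{X_i,X_{i+1}}\,q_{X_{i+1}} .
\end{equation}
Draw $N_j=\lceil Q/\ell_j\rceil$ independent samples for each pair $(j,x)$, and let $\bar Y_{j,x}$ and $\bar Z_{j,x}$ be their averages. Put $\hat y=\sum_j(\bar Y_{j,s}-\bar Y_{j,t})$ and $\hat z=\sum_j(\bar Z_{j,s}-\bar Z_{j,t})$. Let $\hat y'$ be an independent copy of $\hat y$ for the same $H$. Our estimate is
\begin{equation}\label{eq:est}
\beta'=\|\Pi p\|^2+2\hat z+\ip{\Pi\hat y}{\Pi\hat y'} .
\end{equation}
Its variance is expressed through
\[
\theta_j=\ell_j\rho(\ell_{j-1})\quad(1\le j\le J),\qquad
S_k=\max_{0\le j\le J}\theta_j\ell_j^k,\qquad
B=\sum_{i<\ell}(i+1)\rho(i).
\]

\begin{lemma}\label{lem:var}
Conditioned on a good $H$, we have $\E\beta'=\beta^\ell$ and
\[
\Var\beta'\lesssim(J+1)^3\Big(\frac{S_1S_2}{Q}+\frac{BS_3}{Q^2}\Big).
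\]
\end{lemma}

\begin{proof}
We have $X_0\sim\nu_x$. Given $X_i=v$, the $i$th summand of $Z$ has mean $(\bA q)_v/(2d_v)$. Hence $\E\hat y=y^\ell$ and $\E\hat z=\ip q{r+\bA y^\ell}$, which gives the mean. With $\xi=\hat y-y^\ell$ and $\xi'=\hat y'-y^\ell$,
\[
\beta'-\beta^\ell=2(\hat z-\E\hat z)+\ip{\Pi y^\ell}{\xi+\xi'}+\ip{\Pi\xi}{\Pi\xi'} .
\]
We bound the second moment of each of these three terms.

Let $y_{j,x}=\E Y$ for a level-$j$ sample from $x$. For $j\ge1$, the entries of $G_{\ell_j}-G_{\ell_{j-1}}$ are at most $\theta_j$. With Lemma~\ref{lem:flat} for $j=0$, this gives
\begin{equation}\label{eq:y}
\|y_{j,x}\|_\infty\le2\theta_j,\qquad \|y_{j,x}\|_1\le\ell_j .
\end{equation}
Next, suppose that $f\ge0$ satisfies $\|f\|_1\lesssim\ell_i$ and $\|G_{\ell_i}f\|_\infty\lesssim\ell_i\theta_i$. The same entrywise bound and $\theta_k\le S_2/\ell_k^2$ give
\begin{equation}\label{eq:spread}
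\|G_{\ell_j}f\|_\infty\lesssim\ell_i\sum_{k=i}^j\theta_k\lesssim S_2/\ell_i\qquad(j\ge i).
\end{equation}

\emph{The first term.} Let $U=\sum_{i\in I_j}\bA_{X_i,X_{i+1}}q^*_{X_{i+1}}$. Each summand is at most $\max_\partial q^*$. Given the walk up to $X_{i+1}$, the summands after the $i$th have total mean at most $\|G_{\ell_j}\bA q^*\|_\infty$. By Lemma~\ref{lem:flat}, \eqref{eq:y} and~\eqref{eq:spread},
\[
\E U^2\le\ip{\bA q^*}{y_{j,x}}\Big(\max_\partial q^*+2\|G_{\ell_j}\bA q^*\|_\infty\Big)\lesssim\ell_0\theta_j\cdot\frac{S_2}{\ell_0}.
\]
Since $X_0\in\partial$, we also have $q_{X_0}^2\lesssim\ell_0^2\theta_0^2\le\theta_0S_2$. So $\E Z^2\lesssim\theta_jS_2$. Dividing by $N_j$ and summing gives $\Var\hat z\lesssim(J+1)S_1S_2/Q$.

\emph{The second term.} For $f\ge0$, expand the square and condition on the earlier of the two times. This gives
\[
\E\ip fY^2\le2\ip f{y_{j,x}}\,\|G_{\ell_j}f\|_\infty .
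\]
Let $f_i=(I+\one\one^\top/n)(y_{i,s}+y_{i,t})$. Then $|\Pi y^\ell|\le\sum_if_i$, and~\eqref{eq:y} gives $\|f_i\|_1\lesssim\ell_i$ and $\|f_i\|_\infty\lesssim\theta_i$. By~\eqref{eq:G}, $\|G_kf_i\|_\infty\lesssim k\theta_i$ for every $k$.

If $i\le j$, then~\eqref{eq:spread} gives $\E\ip{f_i}Y^2\lesssim\ell_i\theta_j\cdot S_2/\ell_i=\theta_jS_2$. If $i>j$, then $\E\ip{f_i}Y^2\lesssim\theta_i^2\ell_j^2$. In both cases $\E\ip{f_i}Y^2/N_j\lesssim S_1S_2/Q$. Apply Cauchy--Schwarz over $i$ and independence over $(j,x)$ to get $\E\ip{\Pi y^\ell}\xi^2\lesssim(J+1)^3S_1S_2/Q$. The same holds for $\xi'$.

\emph{The third term.} Let $\Sigma$ be the covariance matrix of $\xi$. By independence,
\[
\E\ip{\Pi\xi}{\Pi\xi'}^2=\|\Pi\Sigma\Pi\|_F^2\le\|\Sigma\|_F^2 .
\]
For one sample, conditioning on the earlier visit gives
\[
\E[Y_uY_v]\le\big((y_{j,x})_u+(y_{j,x})_v\big)(G_\ell)_{uv}.
\]
For every $u$,
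\[
\sum_v(G_\ell)_{uv}^2\le(G_\ell DG_\ell)_{uu}\le\tfrac14\sum_{i,k<\ell}\rho(\max\{i,k\})\le B .
\]
Hence $\|\E YY^\top\|_F^2\le4B\|y_{j,x}\|^2\lesssim B\theta_j\ell_j$. The covariance of $Y$ lies between $0$ and $\E YY^\top$ in the semidefinite order, so its Frobenius norm is no larger. Therefore
\[
\|\Sigma\|_F\lesssim\sum_j\frac{\sqrt{B\theta_j\ell_j}}{N_j}\le\frac{(J+1)\sqrt{BS_3}}{Q}.\qedhere
\]
\end{proof}

\subsection{Algorithm Description}

\noindent\textbf{Algorithm 1:} $\EW(\mathcal G,s,t,Q,\ell_0,J)$.
\begin{enumerate}
\item Run $\lfloor Q/(6\ell_0)\rfloor$ walks of $2\ell_0$ steps from each of $e_s$, $e_t$ and $\mu_0$. Store the set $H$ of traversed edges.
\item Solve $Mp=b$, and then solve $Mq=\Pi p$.
\item Draw the samples~\eqref{eq:YZ} at levels $0,\dots,J$, and form $\hat y$, $\hat y'$ and $\hat z$.
\item Return $\beta'$ as in~\eqref{eq:est}.
\end{enumerate}

The following guarantee holds on every connected graph.

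\begin{theorem}\label{thm:general}
Under~\eqref{eq:adm}, \EW{} runs in time $Q\,\mathrm{polylog}\,Q$. With probability at least $0.9$, its error is
\[
O\bigg(\sum_{i\ge\ell}(i+1)\psi(i)+(\log Q)^{3/2}\sqrt{\frac{S_1S_2}{Q}+\frac{BS_3}{Q^2}}\bigg).
\]
\end{theorem}

\begin{proof}
We have $J\le\log_2Q$. For exact solves, Lemmas~\ref{lem:trunc}, \ref{lem:good} and~\ref{lem:var} and Chebyshev's inequality give the error bound with probability $0.98$.

By Lemma~\ref{lem:exit}, the walks take $O(Q(J+1))$ steps in expectation. We keep $H$ and the sparse vectors in search trees, and use $\ip{\Pi f}{\Pi g}=\ip fg-(\one^\top f)(\one^\top g)/n$.

Let $V_H$ consist of $s$, $t$ and the endpoints of $H$. The matrix $M$ has an SDD block on $V_H$ with $O(Q)$ nonzero entries, and is diagonal elsewhere. Outside $V_H$ we have $p_v=0$ and $q_v=-\one^\top p/(nd_v)$, which we evaluate on demand. So Step~2 consists of two SDD solves of size $O(Q)$.

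It remains to account for the accuracy $\zeta$ of the solver. By symmetry and Lemma~\ref{lem:exit}, $\|M^{-1}\|\le4\ell_0$. A solve with right-hand side $c$ therefore has Euclidean error at most $4\ell_0\zeta\|c\|$. The walks do not depend on $p$ or $q$, and $\hat z$ is a linear form in $q$ whose coefficients have total absolute value $O(\ell)$. Thus the output changes by at most $Q^{O(1)}\zeta$. A suitable $\zeta=Q^{-O(1)}$ makes this at most $Q^{-2}$, which the stated bound absorbs because $S_1,S_2\ge1/Q$. Finally, abort the algorithm at $100$ times the bound on its expected running time.
\end{proof}

\section{Choosing the Walk Lengths}

For $\alpha>4$, define
\[
\omega(\alpha)=\max\Big\{\frac{\alpha}{2\alpha-8},\ \frac{2\alpha}{3\alpha-10}\Big\}.
\]
The two expressions agree at $\alpha=6$, and the first is the larger for $\alpha<6$.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\alpha>0$ and $K\ge1$. A pairwise query on a graph in $\calC(\alpha,K)$ can be answered in time
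\begin{enumerate}
\item[(a)] $\eps^{-\omega(\alpha)}\,\mathrm{polylog}(1/\eps)$, if $\alpha>4$;
\item[(b)] $\min\{m,\ m^{10/\alpha-2}\eps^{-2}\}\,\mathrm{polylog}(m/\eps)$, if $\alpha\le4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha\le10/3$ the minimum in (b) is $m$, and the global solve suffices. Let $\alpha>10/3$. The budget $Q$ is chosen below. If $m<4Q$, the global solve is within the claimed time, so assume $m\ge4Q$. Take
\[
\rho(i)=K(i+1)^{-\alpha/2}+\frac1{2m},\qquad \ell_0=\lceil(8KQ)^{2/\alpha}\rceil,\qquad \tau=\lceil(4Km)^{2/\alpha}\rceil .
\]
Then $\rho(\ell_0)\le1/(4Q)$ and $\ell_0\le\tau$. Also $\psi(\tau)\le1/(4m)$, so~\eqref{eq:psi} gives $\psi(i)\le2^{-\lfloor i/\tau\rfloor}$. For an integer $\Lambda\ge1$, it follows that
\begin{equation}\label{eq:tail}
\sum_{i\ge\tau\Lambda}(i+1)\psi(i)\lesssim\tau^2\Lambda2^{-\Lambda}.
\end{equation}
In both parts we will have $\ell\le2\tau\Lambda$ with $\Lambda$ logarithmic, and $\tO$ will hide powers of $\Lambda$. Then $1/m=\tO(\ell^{-\alpha/2})$, so $\rho(i)=\tO((i+1)^{-\alpha/2})$ for $i\le2\ell$. Consequently
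\begin{equation}\label{eq:theta}
R=\tO(1),\qquad \theta_j=\tO(\ell_j^{1-\alpha/2})\quad(0\le j\le J),\qquad B=\tO(1+\ell^{2-\alpha/2}).
\end{equation}

(a) Let $\Lambda=\lceil5\log_2Q\rceil$, and take the least $J\ge0$ with $\ell\ge\min\{Q^{4/\alpha},\tau\Lambda\}$. Then $\ell\lesssim Q^{4/\alpha}$, so $6\ell\le Q$ for large $Q$. If the minimum is $Q^{4/\alpha}$, the truncation error is $O(\ell^{2-\alpha/2})=O(Q^{8/\alpha-2})$. Otherwise $\tau\Lambda\le Q$, and it is $O(Q^{-3})$ by~\eqref{eq:tail}.

Since $Q^{2/\alpha}\le\ell_j\lesssim Q^{4/\alpha}$, \eqref{eq:theta} gives $B=\tO(1)$ and
\[
S_1=\tO(Q^{4/\alpha-1}),\qquad S_2=\tO(Q^{6/\alpha-1}+Q^{12/\alpha-2}),\qquad S_3=\tO(Q^{8/\alpha-1}+Q^{16/\alpha-2}).
\]
Thus $S_1S_2/Q+BS_3/Q^2=\tO(Q^{10/\alpha-3}+Q^{16/\alpha-4})$. By Theorem~\ref{thm:general}, the total error is
\[
\tO\big(Q^{5/\alpha-3/2}+Q^{8/\alpha-2}\big)=\tO\big(Q^{-1/\omega(\alpha)}\big).
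\]
It is at most $\eps$ for some $Q=\eps^{-\omega(\alpha)}\mathrm{polylog}(1/\eps)$.

(b) Let $\Lambda=\lceil5\log_2(m/\eps)\rceil$, and take the least $J\ge0$ with $\ell\ge\tau\Lambda$. By~\eqref{eq:tail}, the truncation error is $O(\eps/m)$. Take $Q=\lceil C\Lambda^Cm^{10/\alpha-2}\eps^{-2}\rceil$ for a large constant $C$. Since $10/\alpha-2\ge2/\alpha$, we have $6\ell\le Q$. Now~\eqref{eq:theta} gives $S_k=\tO(\ell^{k+1-\alpha/2})$ for $k=1,2,3$, and $B=\tO(\ell^{2-\alpha/2})$. Hence
\[
\frac{S_1S_2}Q+\frac{BS_3}{Q^2}=\tO\Big(\frac{\ell^{5-\alpha}}Q+\frac{\ell^{6-\alpha}}{Q^2}\Big)=\tO\Big(\frac{m^{10/\alpha-2}}Q\Big),
\]
and the error is at most $\eps$ when $C$ is large.
\end{proof}

In part (a), the walks on a large graph stop long before they mix. If only a gap is known, a single level of longer walks gives the following bound.

\begin{theorem}\label{thm:gap}
Given $\kappa\ge\max\{1,1/\gamma\}$, a pairwise query on any connected graph can be answered in time $\kappa^2\eps^{-2/3}\,\mathrm{polylog}(\kappa/\eps)$.
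\end{theorem}

\begin{proof}
Every connected graph satisfies $\psi(i)\le C(i+1)^{-1/2}$ with an absolute constant $C$~\cite[Lemma~3.4]{Lyons}. So we may take $\rho(i)=\min\{C(i+1)^{-1/2},e^{-i/(2\kappa)}\}+1/(2m)$. Let $Q=\kappa^2\eps^{-2/3}\mathrm{polylog}(\kappa/\eps)$ be large enough, and assume $m\ge4Q$ as before. Put $J=0$ and $\ell=\ell_0=\lceil10\kappa\ln Q\rceil$. Then~\eqref{eq:adm} holds and the truncation error is $O(Q^{-3})$. Moreover $R\lesssim\ell^{1/2}$, $B\lesssim\ell^{3/2}$ and $\theta_0\lesssim\ell^{3/2}\ln Q/Q$. Theorem~\ref{thm:general} bounds the error by $\kappa^3Q^{-3/2}\,\mathrm{polylog}\,Q\le\eps$.
\end{proof}

\section{Matching Lower Bounds}

Our hard graphs consist of two well-connected sides, one containing $s$ and the other $t$. In the first family it is hard to count the edges between the sides. In the second it is hard to tell which edges they are.

\subsection{Graphs with Two Sides}

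\begin{lemma}\label{lem:sides}
Let $V=V_+\cup V_-$ be a partition into two sets of volume $m$, and let $C_0,\kappa\ge1$. Suppose that at least $m/(C_0\kappa)$ edges join the sides. Suppose also that for every $f$ there are $a_+,a_-$ with
\begin{equation}\label{eq:poincare}
\sum_{v\in V_+}d_v(f_v-a_+)^2+\sum_{v\in V_-}d_v(f_v-a_-)^2\le C_0f^\top Lf .
\end{equation}
Then $\gamma=\Omega(1/\kappa)$. If $\kappa\le m^{2/\alpha}$, the graph is in $\calC(\alpha,K_0)$, where $K_0$ depends only on $\alpha$ and $C_0$.
\end{lemma}

\begin{proof}
We may take $a_\pm$ to be the degree-weighted means of $f$ on the two sides. Each crossing edge $uv$ with $u\in V_+$ satisfies
\[
(a_+-a_-)^2\le3\big[(f_u-a_+)^2+(f_u-f_v)^2+(f_v-a_-)^2\big].
\]
Summing over these edges gives $m(a_+-a_-)^2\lesssim\kappa f^\top Lf$. With~\eqref{eq:poincare}, this shows that $\sum_vd_v(f_v-a_+)^2\lesssim\kappa f^\top Lf$. Hence $\gamma=\Omega(1/\kappa)$.

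Fix $v$, and put $f_i=W^iD^{-1}e_v$ and $u_i=f_i^\top Df_i=(W^{2i}D^{-1})_{vv}$. The two means of $f_i$ are nonnegative and sum to $1/m$. So~\eqref{eq:poincare} gives $u_i\le C_0f_i^\top Lf_i+1/m$. The eigenvalues of $W$ lie in $[0,1]$, so
\[
u_i-u_{i+1}\ge\tfrac12f_i^\top Lf_i\ge\frac{u_i-1/m}{2C_0}.
\]
Therefore $\psi(2i)\le e^{-i/(2C_0)}+1/m$. By~\eqref{eq:psi}, for $i\ge1$,
\[
\psi(3i)\le e^{-i/(2C_0)}+\frac{e^{-\gamma i/2}}m\lesssim\Big(1+\frac{\kappa^{\alpha/2}}m\Big)i^{-\alpha/2}.
\]
Monotonicity of $\psi$ finishes the proof.
\end{proof}

\subsection{Counting the Crossing Edges}

\begin{lemma}\label{lem:count}
Let $N$ be large, $4\le\kappa\le N^{3/5}$ and $\eps\le c\kappa^2/N$, where $c>0$ is a small absolute constant. Then a pairwise query needs
\[
\Omega\big(\min\{N,\ \kappa^5/(N^2\eps^2)\}\big)
\]
queries on graphs with $6N$ edges that satisfy the hypotheses of Lemma~\ref{lem:sides} with $C_0=6$.
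\end{lemma}

\begin{proof}
For each $i\le N$, join $s$ to two new nodes $u_i,u_i'$, and join $t$ to two new nodes $v_i,v_i'$. A hidden bit chooses two more edges: $u_iu_i'$ and $v_iv_i'$ if it is $0$, or $u_iv_i$ and $u_i'v_i'$ if it is $1$. The values $n$ and $m$ do not depend on the bits, and each query depends on at most one bit.

Let $k$ be the number of ones, and put $k_0=N/\kappa$. Inequality~\eqref{eq:poincare} holds with $a_+=f_s$ and $a_-=f_t$. There are enough crossing edges whenever $k\ge k_0/2$.

A unit current from $s$ to $t$ splits equally among $2k$ paths of length three. The centered potential is $\pm1/(4k)$ at the inner nodes of these paths and $\pm3/(4k)$ at all other nodes. Hence
\[
\beta(s,t)=\frac{18N+9-16k}{8k^2}.
\]
On $[k_0/2,2k_0]$, the derivative of this function of $k$ is at most $-5N/(16k_0^3)$.

Put $\Delta=100\max\{\sqrt{k_0},\eps k_0^3/N\}$. Our assumptions give $\Delta\le k_0/2$. Draw the bits independently, either all with mean $k_0/N$ or all with mean $(k_0+\Delta)/N$. In each case, Chebyshev's inequality puts $k$ within $\Delta/4$ of its mean with probability at least $0.99$. The two resulting ranges of $\beta(s,t)$ are more than $2\eps$ apart. So a correct algorithm distinguishes the two cases with constant advantage.

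By the chain rule, the relative entropy between the transcripts of $Q$ queries is at most $2Q\Delta^2/(Nk_0)$. Pinsker's inequality gives $Q=\Omega(Nk_0/\Delta^2)$, which is the claim.
\end{proof}

\subsection{Detecting the Two Sides}

\begin{lemma}\label{lem:birthday}
For $4<\alpha\le6$, a large enough constant $K$ and small $\eps$, a pairwise query on $\calC(\alpha,K)$ needs $\Omega(\eps^{-\alpha/(2\alpha-8)})$ queries.
\end{lemma}

\begin{proof}
Let $N$ be large and even, and put $w=\lceil N^{2/5}\rceil$ and $\kappa=N^{2/\alpha}$. Draw independent uniform perfect matchings $F_1,\dots,F_4$ on the labels $1,\dots,N$. They are edge-disjoint with probability bounded away from zero (see~\cite{Wormald}). By Friedman's theorem for unions of random perfect matchings~\cite{Friedman}, the second adjacency eigenvalue of $F_1\cup F_2\cup F_3$ is at most $2.9$ with probability $1-o(1)$. Condition on both events.

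Draw independent uniform signs $g_x$. The graph has nodes $s$, $t$ and $(x,\pm1)$, and its sides are
\[
V_+=\{s\}\cup\{(x,g_x):x\le N\},\qquad V_-=\{t\}\cup\{(x,-g_x):x\le N\}.
\]
For $x\le w$, join $s$ to $(x,g_x)$ and $t$ to $(x,-g_x)$. Each matching edge $xy$ is either straight or twisted. For both signs $a$, a straight edge joins $(x,ag_x)$ to $(y,ag_y)$, and a twisted edge joins $(x,ag_x)$ to $(y,-ag_y)$. All edges of $F_1,F_2,F_3$ are straight. In Case~1, every edge of $F_4$ is twisted. In Case~2, each is twisted independently with probability $1/\kappa$. The neighbors of $(x,a)$ are listed by matching index, followed by $s$ or $t$. Those of $s$ and $t$ are listed by label.

In both cases $n=2N+2$ and $m=4N+2w$. Each side contains a copy of $F_1\cup F_2\cup F_3$, whose nodes have degree at most five in the whole graph. Let $a_\pm$ be the means of $f$ on these copies. The eigenvalue bound gives~\eqref{eq:poincare} without the terms for $s$ and $t$. For $s$, use
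\[
w(f_s-a_+)^2\le2\sum_{v\sim s}\big[(f_s-f_v)^2+(f_v-a_+)^2\big],
\]
and argue likewise for $t$. So~\eqref{eq:poincare} holds with an absolute constant. Case~1 has $N$ crossing edges. Case~2 has at least $N/(2\kappa)$ with probability $1-o(1)$. By Lemma~\ref{lem:sides}, the graph is then in $\calC(\alpha,K)$.

\emph{The distance in Case 1.} Here $\gamma=\Omega(1)$, so $\|L^\dagger\|=O(1)$. The vector $r=b-Lb/w$ has $\|r\|^2=2/w$, and $L^\dagger b=b/w+L^\dagger r$. Hence $\beta(s,t)=O(N^{-2/5})$.

\emph{The distance in Case 2.} Run the continuous-time walk with generator $-L$ from $s$ for time $T=\kappa/1000$. Until it first uses a twisted edge, it can be coupled with the walk on the graph with no twists. That walk uses at most $T$ edges of $F_4$ in expectation. So the probability of leaving $V_+$, averaged over the twists, is at most $T/\kappa$. By Markov's inequality, it is at most $1/4$ with probability at least $0.99$ over the twists.

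Let $\chi=\pm1$ on $V_\pm$. For such twists, the symmetry between the sides gives $\chi^\top e^{-TL}b\ge1$. Since $1/\lambda\ge Te^{-T\lambda}$ for all $\lambda>0$,
\[
\beta(s,t)\ge T^2\|e^{-TL}b\|^2\ge T^2/n\ge cN^{4/\alpha-1}
\]
for an absolute constant $c>0$. As $4/\alpha-1\ge-1/3$, this is of larger order than the distance in Case~1. Take the largest even $N$ with $cN^{4/\alpha-1}\ge4\eps$. A correct algorithm then distinguishes the cases with constant advantage.

\emph{The cost of distinguishing.} Fix the random bits of the algorithm, and give it $g_1,\dots,g_w$ for free. Any query can now be answered by \emph{opening} at most one label $x$. This reveals its four partners $y$ in turn and, for each, which of $(y,\pm1)$ is joined to $(x,1)$. Call a transcript \emph{clean} if each newly revealed matching edge ends in a label that exceeds $w$ and has not appeared before.

Without the conditioning on the matchings, each new partner is uniform among the other labels not yet paired in that matching. So for $Q\le\sqrt N$, a transcript of $Q$ openings fails to be clean with probability $O(Q(Q+w)/N)$. The conditioning increases this by at most a constant factor.

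Now fix the matchings and the twists. Each sign revealed along a clean transcript involves a fresh $g_y$, so it is uniform and independent of the past. Every clean transcript therefore has the same probability in the two cases. The advantage is $O(Q(Q+w)/N)$, which forces $Q=\Omega(\sqrt N)=\Omega(\eps^{-\alpha/(2\alpha-8)})$.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $\alpha>0$ there are $K_0,\eps_0>0$ such that the following holds for $K\ge K_0$ and $\eps\le\eps_0$. In the worst case, an algorithm for pairwise queries on $\calC(\alpha,K)$ makes
\begin{enumerate}
\item[(a)] $\Omega(\eps^{-\omega(\alpha)})$ queries, if $\alpha>4$;
\item[(b)] $\Omega(\min\{m,m^{10/\alpha-2}\eps^{-2}\})$ queries on graphs with at most $m$ edges, if $\alpha\le4$ and $m$ is large.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:birthday} covers $4<\alpha\le6$. For the other $\alpha\ge10/3$, apply Lemma~\ref{lem:count} with $\kappa=N^{2/\alpha}$. It gives $\Omega(\min\{N,N^{10/\alpha-2}\eps^{-2}\})$ queries whenever $\eps\le cN^{4/\alpha-1}$. For $\alpha>6$, take $N=\lceil\eps^{-2\alpha/(3\alpha-10)}\rceil$. The condition holds because $\eps=\Theta(N^{5/\alpha-3/2})$. For $10/3\le\alpha\le4$, take $N=\lfloor m/6\rfloor$; the condition holds once $\eps\le c$. For $\alpha<10/3$, use the inclusion $\calC(10/3,K)\subseteq\calC(\alpha,K)$.
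\end{proof}

Lemma~\ref{lem:count} with $\kappa=4$ and $N=\lceil\eps^{-2/3}\rceil$ also shows that the exponent $2/3$ in Theorem~\ref{thm:gap} is optimal. We do not claim that the factor $\kappa^2$ there is optimal.

\section{Nodal Biharmonic Distance Query}

The nodal algorithm \texttt{SNB+} of~\cite{LZZ} takes time $\tO(\sqrt n/\eps^3)$ on expanders. The ratio $\beta(s)/n$ is the mean of $\beta(s,t)$ over a uniform node $t$. We estimate this mean by multilevel Monte Carlo~\cite{Giles}, which combines many coarse pairwise queries with a few fine ones. The proof is in the appendix.

\begin{theorem}\label{thm:nodal}
For $\alpha>4$, a nodal query on $\calC(\alpha,K)$ can be answered in time $\eps^{-\max\{2,\omega(\alpha)\}}\mathrm{polylog}(1/\eps)$. For large enough $K$ and small $\eps$, it needs $\Omega(\eps^{-2})$ queries. These bounds match up to logarithmic factors when $\alpha\ge16/3$.
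\end{theorem}

\section{Related Work}

The closest work is that of Liu, Zehmakan and Zhang~\cite{LZZ} and of Zheng and Zhang~\cite{ZZ}. The last term of~\eqref{eq:est} is the collision statistic of~\cite{LZZ}, taken over all pairs from two batches of walks. Products of independent estimates also appear in~\cite{ZZ}. Other methods for BD use global random projections~\cite{Yi18}, an index built from separators~\cite{PLL}, or walks and spanning trees rooted at a pivot~\cite{Pivot}. Their costs depend on the graph size or on absorption at the pivot.

Local estimation of effective resistance has been studied more fully~\cite{AKP,PLYG}, and it is hard on general graphs~\cite{CCP}. Combining a deterministic local phase with sampling is the bidirectional method of Lofgren, Banerjee and Goel~\cite{LBG}. With it, Cui, Wang and Wei~\cite{CWW} obtained the rate $\eps^{-2/3}$ for resistance under a gap assumption. Cui, Wei and Yang~\cite{CWY} proved nearly tight query bounds for that problem, and they replace local pushes by SDD solves on a growing node set. Our Step~2 shares this idea. We choose an edge set once, by sampling, and analyze it through the mixing profile.

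The proof of Lemma~\ref{lem:birthday} follows the birthday argument of Goldreich and Ron for testing expansion~\cite{GR}. Two expanders joined by a sparse cut are used for linear systems in~\cite{AKP}, and lifts are used to hide global structure in~\cite{Mel}. Dimension four is classically critical for intersections of two random walks~\cite{Lawler}. Theorems~\ref{thm:main} and~\ref{thm:lower} show that it is also the threshold for computing BD locally.

\section{Conclusion}

We determined the complexity of pairwise BD queries in every spectral dimension, up to logarithmic factors. Above dimension four, two small linear solves and walks of several lengths give a running time that depends on neither the size nor the gap of the graph. The results are theoretical, and we have not evaluated \EW{} experimentally. Our hard instances have query nodes of large degree, so it is natural to ask whether all the exponents persist under a degree bound. The optimal exponent for nodal queries with $4<\alpha<16/3$ is also left open.

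\begin{thebibliography}{99}
\bibitem{AKP} A.~Andoni, R.~Krauthgamer and Y.~Pogrow. On solving linear systems in sublinear time. ITCS 2019.
\bibitem{CCP} D.~Cai, X.~Chen and P.~Peng. Effective resistances in non-expander graphs. arXiv:2307.01218.
\bibitem{CWW} G.~Cui, H.~Wang and Z.~Wei. Mixing time matters: accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513.
\bibitem{CWY} G.~Cui, Z.~Wei and M.~Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{GR} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica} 32, 2002.
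\bibitem{Lawler} G.~F. Lawler. \emph{Intersections of Random Walks}. Birkh\"auser, 1991.
\bibitem{LRF} Y.~Lipman, R.~M. Rustamov and T.~A. Funkhouser. Biharmonic distance. \emph{ACM Trans. Graph.} 29, 2010.
\bibitem{LZZ} C.~Liu, A.~N. Zehmakan and Z.~Zhang. Fast query of biharmonic distance in networks. KDD 2024. arXiv:2408.13538.
\bibitem{Pivot} C.~Liu, X.~Zhou, B.~Zhang, A.~N. Zehmakan and Z.~Zhang. Fast estimation of pairwise biharmonic distance on graphs. SIGMOD 2026.
\bibitem{LBG} P.~Lofgren, S.~Banerjee and A.~Goel. Bidirectional PageRank estimation: from average-case to worst-case. WAW 2015.
\bibitem{Lyons} R.~Lyons. Asymptotic enumeration of spanning trees. \emph{Combin. Probab. Comput.} 14, 2005.
\bibitem{Mel} N.~Melissaris. Testing expansion without connectivity via return probabilities. arXiv:2611.32677.
\bibitem{MP} B.~Morris and Y.~Peres. Evolving sets, mixing and heat kernel bounds. \emph{Probab. Theory Related Fields} 133, 2005.
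\bibitem{PLL} Y.~Pan, M.~Liao and R.-H. Li. BD-Index: scalable biharmonic distance queries on large graphs via divide-and-conquer indexing. arXiv:2512.02929.
\bibitem{PLYG} P.~Peng, D.~Lopatta, Y.~Yoshida and G.~Goranci. Local algorithms for estimating effective resistance. KDD 2021.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\bibitem{Wormald} N.~C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, 1999.
\bibitem{Yi18} Y.~Yi, L.~Shan, H.~Li and Z.~Zhang. Biharmonic distance related centrality for edges in weighted networks. IJCAI 2018.
\bibitem{Yi22} Y.~Yi, B.~Yang, Z.~Zhang, Z.~Zhang and S.~Patterson. Biharmonic distance-based performance metric for second-order noisy consensus networks. \emph{IEEE Trans. Inform. Theory} 68, 2022.
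\bibitem{ZZ} D.~Zheng and Z.~Zhang. Efficient evaluation of biharmonic distance on graphs via probe-driven random walks. arXiv:2512.05460.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:nodal}}

\emph{Upper bound.} By Lemma~\ref{lem:trunc}, every $\beta(s,t)$ is at most the constant $\beta_{\max}=8K\sum_{i\ge0}(i+1)^{1-\alpha/2}$. For $k\ge1$, let $\hat\beta_k(t)$ be the estimate of Theorem~\ref{thm:main} with error $2^{-k}$ and failure probability $4^{-k}$, clipped to $[0,\beta_{\max}]$. Put $\hat\beta_0(t)=0$ and $\hat\beta_k(s)=0$. Then $\E(\hat\beta_k(t)-\beta(s,t))^2\lesssim4^{-k}$ for all $k$ and $t$.

Let $C$ be a large constant and $k^*=\lceil\log_2(C/\eps)\rceil$. For $1\le k\le k^*$, average $n_k=\lceil Ck^*4^{-k}/\eps^2\rceil$ independent copies of $\hat\beta_k(t)-\hat\beta_{k-1}(t)$, each with its own uniform node $t$. Return $n$ times the sum of these averages.

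The means telescope, so the mean of the sum is within $O(\eps/C)$ of $\beta(s)/n$. Its variance is $O(\sum_k4^{-k}/n_k)=O(\eps^2/C)$. Chebyshev's inequality gives the required accuracy. The running time is
\[
\sum_{k\le k^*}n_k2^{k\omega(\alpha)}\,\mathrm{polylog}(1/\eps)=\eps^{-\max\{2,\omega(\alpha)\}}\,\mathrm{polylog}(1/\eps).
\]

\emph{Lower bound.} Take $N=\lceil\eps^{-2}\rceil$ groups of four nodes, and join $s$ to all of these nodes. A hidden bit for each group places either two disjoint edges or a path of two edges inside it. The values $n$ and $m$ are fixed, and each query depends on at most one bit. Since $\sum_vd_v(f_v-f_s)^2\le3f^\top Lf$, we have $\gamma\ge1/3$. So the graph is in $\calC(\alpha,K)$ for large $K$.

Let $L_i$ be the Laplacian of the edges inside group $i$, and let $t$ be in that group. The solution of $Lh=e_t-e_s$ with $h_s=0$ equals $(I+L_i)^{-1}e_t$ on the group and vanishes elsewhere. Its entries sum to one, so $\beta(s,t)=\|h\|^2-1/n$. Hence
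\[
\beta(s)=\sum_{i\le N}\operatorname{Tr}\big((I+L_i)^{-2}\big)-\frac{n-1}n .
\]
The trace is $20/9$ for two disjoint edges and $37/16$ for a path. A nodal query therefore determines the number of ones within $O(\eps N)$. For a large constant $C$, this distinguishes independent bits of mean $1/2$ from independent bits of mean $1/2+C\eps$ with constant advantage. Each query contributes relative entropy $O(\eps^2)$, so Pinsker's inequality shows that $\Omega(\eps^{-2})$ queries are needed. \qed

\end{document}
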